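# Worst-case Drift of the Consensus Value in Matrix-weighted Networks Subject to Actuator Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Actuator saturation does not prevent consensus on undirected matrix-weighted networks, but it moves the consensus value away from the initial average. This paper asks how far. Consider $n$ single integrators that start in $[-1,1]^d$, $d\ge2$, on a network that reaches consensus. Each edge weight has condition number at most $\kappa$, while the edge strengths and the saturation level are arbitrary. For $\kappa=1$, the continuous-time protocol keeps the agents in the cube. We show that for every fixed $\kappa>1$ and $d$, its worst-case drift is $e^{\Theta(n)}$. More precisely, the logarithm of the worst-case drift is $O(n\min\{d,\log(\kappa d)\})$, and it is $\Omega(n\min\{d,\log\kappa\})$ for $\kappa$ bounded away from one and $n$ large. These orders agree for $\kappa\ge d$. Under dynamic event-triggered communication, the lower bound persists at small saturation levels, and the upper bound holds with trigger-dependent constants and an additive correction. The same orders govern leader-follower overshoot under the continuous-time protocol.

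## I. Introduction

Matrix-weighted networks describe multi-agent systems in which one coordinate of an agent can influence other coordinates of its neighbors. On an undirected network, under a null space condition on the Laplacian, the linear protocol steers all agents to the average of their initial states [1]. Structurally balanced signed networks behave in the same way after a gauge transformation [2].

Real actuators saturate. For scalar weights, global consensus of saturated single integrators is well understood, both with continuous communication [3] and with event-triggered communication [4]. The average is no longer conserved, unless the protocol is redesigned as in [5]. With continuous communication, however, a maximum principle keeps each coordinate within its initial range; see [6] for general actuator nonlinearities.

Pan, Shao, Li, Li and Xi [7] combined matrix weights with saturation. They proved global consensus for the continuous-time protocol and for a dynamic event-triggered protocol in the spirit of [8]. They also observed that saturation ends at a finite time $T_{\rm sf}$, and that the agents agree on their average at that time [7, Remarks 7 and 9]. Neither $T_{\rm sf}$ nor the resulting change of the average is estimated there. Since both the conservation law and the maximum principle are lost, it is natural to ask whether the agents agree on a point anywhere near where they started. To our knowledge, this question has not been studied.

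The closest quantitative results come from optimization. Euclidean gradient flow on a convex quadratic in $\mathbb R^N$ travels $O(\sqrt N)$ times its initial distance to the minimizers [9]. Deep saturation turns gradient flow into sign descent [10], which is steepest descent in the maximum norm [11]. Richtárik and Qian [12] recently gave planar quadratics on which a step of this kind increases the distance to the minimizer. These results do not determine how much such increases can accumulate in a network.

This paper makes three contributions.

1. For the continuous-time protocol, we bound the drift and $T_{\rm sf}$ independently of the topology and the edge strengths. For the event-triggered protocol, the drift bound has trigger-dependent constants and one extra term, which vanishes with the saturation level.
2. We construct networks whose consensus value is exponentially far from all initial states, under either protocol. The construction needs $d\ge2$, many agents, widely varying edge strengths and a small saturation level. Every weight can be positive definite with condition number arbitrarily close to one.
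3. For the continuous-time protocol, $\kappa\ge d$ and large $n$, we identify the exponent as $\Theta(n\min\{d,\log\kappa\})$. With unrestricted weights it is $\Theta(nd)$.

Notation is fixed in §II and the problem is stated in §III. Leaderless and leader-follower networks are treated in §IV and §V. Examples follow in §VI, and §VII concludes.

## II. Preliminaries

### A. Notations

The coordinate vectors of $\mathbb R^d$ are $e_\alpha$. For $x=(x_1^T,\dots,x_n^T)^T\in\mathbb R^{nd}$, the vector $x^{[\alpha]}\in\mathbb R^n$ collects the $\alpha$th coordinates of all agents, and $\bar x=\frac1n\sum_ix_i$. We write $N=nd$, $v_+=\max\{v,0\}$ and $\log^+v=(\log v)_+$. The map $\mathrm{sat}_\Delta$ clips each entry to $[-\Delta,\Delta]$. Relations involving derivatives hold almost everywhere.

### B. Matrix-weighted Networks

Each edge of an undirected network $\mathcal G$ carries a nonzero symmetric weight $A_{ij}=A_{ji}\ge0$. The Laplacian is defined by $(Lx)_i=\sum_jA_{ij}(x_i-x_j)$. Structurally balanced signed networks reduce to this case, because the gauge transformation commutes with $\mathrm{sat}_\Delta$. As in [7], we impose the following throughout.

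**Assumption 1.** $\mathrm{null}(L)=\mathrm{range}(\mathbf 1_n\otimes I_d)$.

We call $\mathcal G$ *$\kappa$-conditioned* if $\lambda_{\max}(A_{ij})\le\kappa\lambda_{\min}(A_{ij})$ on every edge. The value $\kappa=\infty$ means no restriction. This condition does not compare different edges, so $\kappa=1$ describes all scalar-weighted networks.

## III. Problem Formulation

Let $u=-Lx$. The continuous-time protocol is
$$\dot x=\mathrm{sat}_\Delta(u).\tag{1}$$
The event-triggered protocol of [7] is
$$\dot x=\mathrm{sat}_\Delta(\hat u),\qquad \hat u=-L\hat x,\tag{2}$$
where $\hat x_i$ is the state last broadcast by agent $i$. Put $P_i=\hat u_i^T\mathrm{sat}_\Delta(\hat u_i)$. Agent $i$ broadcasts whenever this is needed to maintain
$$\theta_i\big(\varpi_i\|\hat x_i-x_i\|_2^2-\rho_iP_i\big)\le\psi_i,$$
where
$$\dot\psi_i=-\beta_i\psi_i+\delta_i\big(\rho_iP_i-\varpi_i\|\hat x_i-x_i\|_2^2\big),\qquad \varpi_i=n\Big(\sum_j\|A_{ij}\|_2\Big)^2+n\sum_j\|A_{ij}\|_2^2.$$
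The *trigger parameters* satisfy $\rho_i\in[0,1)$, $\delta_i\in[0,1]$, $\beta_i>0$, $\theta_i>(1-\delta_i)/\beta_i$ and $\psi_i(0)>0$.

Define
$$V=x^TLx,\qquad W=V+\sum_i\psi_i,\qquad \mathcal D=\sum_i(P_i+\psi_i/\theta_i),$$
$$a=\min_i\min\{1-\rho_i,\ \theta_i\beta_i-1+\delta_i\}\in(0,1],\qquad\theta=\max_i\theta_i.$$
For (1), set $\hat u=u$, $W=V$, $\mathcal D=\sum_iP_i$, $a=1$ and $\theta=0$. The next lemma collects [7, Lemma 6, Theorems 8 and 11] and the inequalities in the proof of Theorem 8 there.

**Lemma 1** [7]. Under either protocol, the solution exists for all $t\ge0$, all agents converge to a common value $x^\infty$, and
$$\|\hat u-u\|_2^2\le\mathcal D,\qquad 0\le W-V\le\theta\mathcal D,\qquad\dot W\le-a\mathcal D.$$

**Definition 2.** The *drift* of a solution is $\|x^\infty-\bar x(0)\|_\infty$. Let $\Gamma(n,d,\kappa)$ be the supremum of the drift of (1) over all $\kappa$-conditioned networks, all $\Delta>0$ and all $x(0)$ with $\|x(0)\|_\infty\le1$.

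Let $\tau(t_0)$ be the measure of $\{t\ge t_0:\|\hat u(t)\|_\infty>\Delta\}$. Since $\sum_i\hat u_i=0$, the average moves only on this set. Hence
$$\|x^\infty-\bar x(t_0)\|_\infty\le\Delta\,\tau(t_0).\tag{3}$$
The time $T_{\rm sf}$ is the supremum of the times at which $\|\hat u\|_\infty>\Delta$, or zero if there are none.

*Remark 3.* If $\kappa=1$ or $d=1$, the largest entry of each $x^{[\alpha]}$ is nonincreasing under (1), and the smallest is nondecreasing. Thus $\Gamma\le2$. For general weights, let $\lambda_+$ be the least positive eigenvalue of $L$. During saturation, (1) gives $\dot V\le-2\Delta\sqrt{\lambda_+V/N}$, so the drift is at most $N\sqrt{\lambda_{\max}(L)/\lambda_+}\,\|x(0)\|_\infty$. This standard Lyapunov estimate is unbounded over networks and does not show that $\Gamma$ is finite.

## IV. Leaderless Matrix-weighted Networks

**Theorem 4.** Let $n,d\ge2$.

1. There is an absolute constant $C$ such that, for all $1\le\kappa\le\infty$,
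$$\log\Gamma(n,d,\kappa)\le Cn\min\{d,\log(\kappa d)\}.$$
2. For every $\kappa_0>1$ there are $c_0>0$ and $n_0$, depending only on $\kappa_0$, such that, for all $\kappa\ge\kappa_0$ and $n\ge n_0$,
$$\log\Gamma(n,d,\kappa)\ge c_0n\min\{d,\log\kappa\}.$$

The two parts follow from Theorems 5 and 11, which also cover protocol (2).

### A. Upper Bound

**Theorem 5.** Consider (1) or (2) on a $\kappa$-conditioned network. Suppose that at time $t_0$ all agents lie in an axis-parallel cube of half-side $R>0$. Put
$$\Lambda=\Big(\min\Big\{\big(\tfrac{200}a\big)^d,\ \tfrac{800d^2\sqrt\kappa}a\Big\}\Big)^{n-1},\qquad\tilde R=R+\frac{4\theta\Delta}a\log^+\frac{W(t_0)}{\Delta R}.$$
Then
$$\|x^\infty-\bar x(t_0)\|_\infty\le\Delta\,\tau(t_0)\le\frac{8N}a\Lambda\tilde R.$$
For (1) with $t_0=0$, one also has $\Delta T_{\rm sf}\le8N\Lambda R$.

*Proof.* Translate so that $t_0=0$ and the cube is centered at the origin. We show that a long saturated phase would produce too many linearly independent states.

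Every real $v$ satisfies
$$\Delta|v|\le v\,\mathrm{sat}_\Delta(v)+\Delta^2/4.\tag{4}$$
Also $\Delta\|\hat u-u\|_1\le\|\hat u-u\|_2^2+N\Delta^2/4$. Lemma 1 therefore gives
$$\Delta\|u\|_1\le2\mathcal D+N\Delta^2/2.\tag{5}$$

Let $(M,m)$ be either $(200/a,\,(n-1)d)$ or, if $\kappa<\infty$, $(800d^2\sqrt\kappa/a,\,n-1)$. Put $R_j=M^j\tilde R$ and $t^*=2R_m/\Delta$. We claim that
$$W(t^*)\le6N\Delta R_m.\tag{6}$$
Suppose otherwise.

*Step 1: selection of times.* Call $t\le t^*$ *good* if $V(t)\ge W(t)/2$. Under (1), all such times are good. Under (2), at any other time $\theta\mathcal D\ge W/2$, so $\frac d{dt}\log W\le-a/(2\theta)$. The times that are not good thus have measure at most
$$\frac{2\theta}a\log\frac{W(0)}{W(t^*)}\le\frac{\tilde R}{2\Delta}.$$

For $0\le j\le m$, let $I_j=[R_j/\Delta,2R_j/\Delta]$. On $I_j$ we have $\|x\|_\infty\le3R_j$, and the good times have measure at least $R_j/(2\Delta)$. At a good time in $I_j$,
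$$\|u\|_1\ge\frac V{\|x\|_\infty}\ge\frac W{6R_m}>N\Delta.$$
Then (5) yields $\Delta\|u\|_1\le4\mathcal D\le-4\dot W/a$, and so
$$\frac{\|u\|_1}{\sqrt V}\le-\frac{8\sqrt2}{a\Delta}\frac d{dt}\sqrt W.$$
Averaging over the good times gives a good $t_j\in I_j$ with
$$\frac{\|u(t_j)\|_1}{\sqrt{V(t_j)}}\le\frac{16\sqrt2}{aR_j}\sqrt{W(R_j/\Delta)}.$$
For $i<j$ we have $W(R_j/\Delta)\le W(t_i)\le2V(t_i)$. Hence the vectors $\xi_j=x(t_j)/\sqrt{V(t_j)}$ satisfy
$$\xi_j^TL\xi_j=1,\qquad\|\xi_i\|_\infty\|L\xi_j\|_1\le\frac{96}aM^{i-j}\quad(i<j).\tag{7}$$

*Step 2: the first choice of $(M,m)$.* The symmetric matrix $[\xi_i^TL\xi_j]$ has unit diagonal. Its absolute off-diagonal row sums are at most $192/(a(M-1))<1$. It is therefore nonsingular of order $m+1$, contradicting $\mathrm{rank}\,L=m$.

*Step 3: the second choice.* For each $j$, choose a coordinate $\alpha_j$ with $(\xi_j^{[\alpha_j]})^T(L\xi_j)^{[\alpha_j]}\ge1/d$. Define
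$$G_{ij}=(\xi_i^{[\alpha_i]})^T(L\xi_j)^{[\alpha_j]},\qquad0\le i,j\le n-1.$$
This matrix is singular, because the $n$ vectors $(L\xi_j)^{[\alpha_j]}$ are orthogonal to $\mathbf 1_n$. For $i<j$, (7) gives $|G_{ij}|\le(96/a)M^{i-j}$.

To bound the other entries, let $L_s$ be the scalar Laplacian with weights $\lambda_{\min}(A_{ij})$. Then $L_s\otimes I\le L\le\kappa L_s\otimes I$. The vector $v=\xi_i^{[\alpha_i]}\otimes e_{\alpha_j}$ satisfies $v^TLv\le\kappa\,\xi_i^T(L_s\otimes I)\xi_i\le\kappa$. By the Cauchy–Schwarz inequality, $|G_{ij}|=|v^TL\xi_j|\le\sqrt\kappa$.

Put $q=4d\sqrt\kappa$. The matrix $[q^{j-i}G_{ij}]$ is similar to $G$. Its diagonal entries are at least $1/d$, and its absolute off-diagonal row sums are at most
$$\frac{\sqrt\kappa}{q-1}+\frac{96}{a(M/q-1)}\le\frac1{3d}+\frac{96}{199d}<\frac1d.$$
So $G$ is nonsingular, a contradiction. This proves (6) for both choices.

*Step 4: conclusion.* Use the choice with $M^m=\Lambda$. During saturation $\mathcal D\ge\Delta^2$, so
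$$\tau(0)\le t^*+\frac{W(t^*)}{a\Delta^2}\le\frac{8NR_m}{a\Delta}.$$
Together with (3), this proves the first assertion.

For (1), consider the usual integral function $H=\sum_{i,\alpha}\int_0^{u_{i,\alpha}}\mathrm{sat}_\Delta(v)\,dv$, as in [6]. It satisfies $\dot H=-\dot x^TL\dot x\le0$ and $H\le\mathcal D$. If an input saturates at $t'>t^*$, then $H\ge\Delta^2/2$ on $[0,t']$, and $\dot V=-2\mathcal D\le-\Delta^2$ there. Thus $t'\le t^*+V(t^*)/\Delta^2\le8NR_m/\Delta$. ∎

### B. Amplifying Cascades

We first design an idealized system, in which influence runs in one direction and every nonzero input saturates. Its time variable is $s\ge1$, and a prime denotes $d/ds$. A curve is *admissible* if it is 1-Lipschitz in the maximum norm.

For a force $f$ and a velocity $v$ with $\|v\|_\infty\le1$, define the *slack*
$$\sigma(f,v)=\|f\|_1-f^Tv.$$
It is a sum of nonnegative terms, one for each entry. It is affine in $v$, and it is positively homogeneous and 2-Lipschitz in $f$ for $\|\cdot\|_1$. It vanishes exactly when $v_\alpha=\mathrm{sgn}f_\alpha$ for every nonzero $f_\alpha$.

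For $T\ge2$, define the tent function
$$p_T(s)=(\min\{s,T-s\})_+.$$

**Definition 6.** A *cascade* consists of pairs of agents $0^\pm,\dots,K^\pm$. The partner of agent $i$ is denoted by $i^*$. The first pair has forces $F_{0^\pm}(x)=x_{0^\mp}-x_{0^\pm}$. For $k\ge1$, agent $i=k^+$ has two distinct *parents* $i_1,i_2$ from earlier pairs, two matrices $X_k,Y_k>0$, and force
$$F_i(x)=X_k(x_{i_1}-x_i)+Y_k(x_{i_2}-x_i).$$
Agent $k^-$ has parents $i_1^*,i_2^*$ and the same matrices.

An *ideal motion* is an admissible curve $y$ with $\|y(1)\|_\infty\le1$, $y_{i^*}=-y_i$ and $\sigma(F_i(y),y_i')=0$ for all $i$. It has *output $T$ in coordinate $\alpha$* if $y_{K^+,\alpha}=p_T$ and $y(s)=0$ for $s\ge T$.

A single pair with $y_{0^\pm}=\pm p_2e_1$ has output $2$. The next two lemmas extend a cascade, together with its ideal motion, so as to multiply the output.

**Lemma 7 (polygon stage).** For each $1<\kappa<\infty$ there are an integer $J\ge2$ and $\mu\in(1,2)$, independent of $d\ge2$, with the following property. A cascade with output $T$ in coordinate $\alpha$ can be extended by $J$ pairs, whose matrices have condition number at most $\kappa$ and satisfy $X_k+Y_k=2I$, so that:

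- the last pair moves as $\pm p_{\mu T}e_\alpha$, under forces parallel to $e_\alpha$;
- all other agents are at the origin for $s\ge T$.

In particular, the new output is $\mu T$.

*Proof.* Put $\varepsilon=(\kappa-1)/(\kappa+1)$. We use $X_k=I+E$ and $Y_k=I-E$, with $E$ symmetric and $\|E\|_2\le\varepsilon$. The force on a new agent is then twice the vector from that agent to its *target*
$$\tfrac12(y_{i_1}+y_{i_2})+\tfrac12E(y_{i_1}-y_{i_2}).$$
Say that an agent *sits at* $z\in\mathbb R^d$ if its motion is $p_Tz$. If its target is $p_Tz$ with $\|z\|_2\le1$, it can sit at $z$, since this motion is admissible and has zero force.

Suppose that the parents sit at $z_1\ne z_2$ and that
$$\|z-\tfrac12(z_1+z_2)\|_2\le\tfrac\varepsilon2\|z_1-z_2\|_2.\tag{8}$$
Then a suitable multiple $E$ of a reflection makes the target equal to $p_Tz$.

Give the first new pair the old last pair as parents, with $E=\varepsilon e_\alpha e_\alpha^T$. It sits at $\pm\varepsilon e_\alpha$. Identify a coordinate plane containing $e_\alpha$ with $\mathbb C$, so that $e_\alpha=1$. Choose an integer $q\ge2$ such that $\vartheta=\pi/(2q)$ satisfies $\tan\vartheta\le\varepsilon$. Let $\gamma=1/\cos\vartheta$, and choose an integer $l_0$ with $\gamma^{1-l_0}\le\varepsilon^2$. Consider the regular polygons with vertices
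$$z_{l,j}=\gamma^{1-l}e^{\mathrm i(2j+l)\vartheta},\qquad j\in\mathbb Z/2q\mathbb Z.$$
Opposite vertices $z_{l,j}$ and $z_{l,j+q}$ will form a pair.

By (8), agents can sit at all points $z_{l_0,j}$, with parents at $\pm\varepsilon$. The points $z_{l+1,j}$ and $z_{l+1,j-1}$ are $2\gamma^{-l}\sin\vartheta$ apart, and $z_{l,j}$ is at distance $\gamma^{-l}\sin\vartheta\tan\vartheta$ from their midpoint. So (8) lets us fill the polygons $l=l_0-1,\dots,1$ in turn. All of them lie in the unit disc.

One more use of (8) gives a last pair with targets $\pm p_Tz_{0,0}=\pm\gamma p_Te_\alpha$. These targets move too fast to be followed. Put $\mu=2\gamma/(1+\gamma)$. The function $\gamma p_T-p_{\mu T}$ is nonnegative on $[1,\mu T/2]$, nonpositive on $[\mu T/2,\mu T]$, and zero afterwards. Hence the motion $\pm p_{\mu T}e_\alpha$ has zero slack. We have used $J=ql_0+2$ pairs. ∎

**Lemma 8 (chain stage).** Let $1\le m\le d-1$. A cascade with output $T$ can be extended by one pair, whose matrices have condition number at most $36^{m+1}$, to a cascade with output $(3/2)^mT$.

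*Proof.* Number the coordinates $0,\dots,d-1$, with the given output in coordinate $0$. Put $T_j=(3/2)^jT$ and
$$b_0=p_{T_0},\qquad b_j=\big(p_{T_j}-\tfrac16p_{T_{j+1}}\big)_+\quad(0<j<m),\qquad b_m=p_{T_m}.$$
For $0<j<m$, the function $b_j$ equals $5s/6$ until $T_j/2$. It then has slope $-7/6$ until $3T_j/4$, and slope $-5/6$ until it vanishes at $S_j=9T_j/10$. Set $S_0=T_0$ and $S_m=T_m$, so that $S_0<\dots<S_m$.

For $1\le j\le m$, let $g_j=b_j(T_j/2)/b_{j-1}(T_j/2)$. Direct evaluation gives $g_1\in\{5/2,3\}$, $g_j=5$ for $1<j<m$, and $g_m=6$ if $m>1$. Put $w_1=1$ and $w_j=w_{j-1}/(6g_j)$ for $j\ge2$.

For $\xi\in\mathbb R^d$, let $\ell_j(\xi)=\xi_j-\xi_{j+1}/6$ for $1\le j<m$, and $\ell_m(\xi)=\xi_m$. Define symmetric matrices $D$ and $E$ by
$$\xi^TD\xi=252\xi_0^2+\sum_{j=1}^mw_j\ell_j(\xi)^2+\sum_{j>m}\xi_j^2,\qquad E=g_1(e_0e_1^T+e_1e_0^T).$$
The new pair has the old last pair $K^\pm$ as parents, with matrices $(D\pm E)/2$.

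*Condition number.* Since $\xi_1=\sum_j6^{1-j}\ell_j$ and $\sum_j36^{1-j}/w_j\le7$, the Cauchy–Schwarz inequality gives $\xi_1^2\le7\sum_jw_j\ell_j^2$. Therefore
$$|\xi^TE\xi|\le6|\xi_0\xi_1|\le126\xi_0^2+\xi_1^2/14\le\tfrac12\xi^TD\xi.$$
We have $36^{1-m}\le w_j\le1$, and $\sum_j\ell_j^2$ lies between $(5/6)^2$ and $(7/6)^2$ times $\sum_{j=1}^m\xi_j^2$. So the spectrum of $D$ lies in $[25\cdot36^{-m},252]$. Thus $D\pm E$ are positive definite, with condition number at most $3\cdot252\cdot36^m/25<36^{m+1}$.

*Motion.* Define the motion $\xi$ of the new positive agent by
$$\xi_0=g_1y_{K^+,1}/252,\qquad\ell_j(\xi)=b_j\quad(1\le j\le m),\qquad\xi_j=0\quad(j>m).$$
Then $\xi_m=p_{T_m}$. For $1\le j<m$, downward induction gives $\xi_j=p_{T_j}$ on $[1,S_j]$ and $\xi_j=\xi_{j+1}/6$ afterwards. Hence $\xi$ is admissible, starts in the unit cube, and vanishes after $T_m$.

The force is $Ey_{K^+}-D\xi$. Its $j$th coordinate is $w_j(g_jb_{j-1}-b_j)$ for $1\le j\le m$, and its other coordinates vanish. By the choice of $g_j$, the $j$th coordinate is zero at $T_j/2$. Its sign elsewhere is as follows.

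- Before $T_j/2$ it is nonnegative, because $b_{j-1}(s)/s$ is nonincreasing and $b_j(s)/s$ is constant there.
- On $[T_j/2,S_j]$ it is nonpositive. Indeed, $g_jb_{j-1}$ has slope at most $-5/2$ until it vanishes, while $b_j\ge0$ has slope at least $-7/6$.
- After $S_j$ it is zero.

These signs agree with $\xi_j'$, so the slack vanishes. ∎

The polygon stage exploits a failure of the maximum principle, a phenomenon familiar from elliptic systems [13]. The chain stage was suggested by Wilkinson's example of exponential growth in Gaussian elimination [14].

### C. Lower Bound

We now transfer ideal motions to undirected networks. The tool is the standard comparison estimate for monotone evolutions [15], in the following form.

**Lemma 9.** Let $Q\ge0$ be symmetric, and let $\xi,\zeta$ be admissible with $\xi(1)=\zeta(1)$. Suppose that $f-g=-Q(\xi-\zeta)+w$. Then
$$\tfrac12(\xi-\zeta)^TQ(\xi-\zeta)\big|_s\le\int_1^s\big(\sigma(f,\xi')+\sigma(g,\zeta')+2\|w\|_1\big).$$

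*Proof.* The derivative of the left side is $f^T(\zeta'-\xi')+g^T(\xi'-\zeta')+w^T(\xi'-\zeta')$. Each term is at most the corresponding term of the integrand. ∎

A symmetric cascade returns to the origin. Removing one agent turns its excursion into a permanent displacement.

**Lemma 10.** Consider a cascade with pairs $0^\pm,\dots,K^\pm$ that ends with a polygon stage raising the output from $T$ to $\mu T$ in coordinate $\alpha$. Put $h=(\mu-1)T$ and let $n\ge2K+1$. Fix protocol (1), or protocol (2) with any trigger parameters.

Then there are a connected network on $n$ agents and an initial state with $\|x(0)\|_\infty\le1$ such that
$$|x^\infty_\alpha-h/2|\le1$$
for all sufficiently small $\Delta$. Every weight is a positive multiple of $I$, of some $X_k$, or of some $Y_k$.

*Proof.* Let $\eta\in(0,1)$ be small. Delete $K^-$ and write $\star=K^+$. Join $0^+$ to $0^-$ with weight $I$. Join each remaining agent of pair $k\ge1$ to its parents with weights $\eta^kX_k$ and $\eta^kY_k$. Add $n-2K-1$ spare agents, each joined to both $0^\pm$ with weight $\eta I$. For a spare agent, set $i^*=i$ and $y_i=0$. The weights are positive definite and the graph is connected, so Assumption 1 holds. Start each agent at $y_i(1)$.

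Use the time $s=1+\Delta t$, in which the solution $x$ is admissible. Put $S=T+h/2$, so that $\|x\|_\infty\le S$ on $[1,S]$. By (4) and Lemma 1, the slack $r=\sigma(u,x')$ satisfies $r\le N\Delta/4+2\sqrt{N\mathcal D}$. Moreover, $\int_1^S\mathcal D\,ds\le\Delta W_0/a$, where the initial value $W_0$ of $W$ does not depend on $\Delta$. Hence, for all $\Delta$ below a threshold depending on $\eta$,
$$\int_1^Sr\,ds\le\eta^{K+1}.\tag{9}$$
All estimates below concern $\eta\to0$ and are uniform in such $\Delta$. We write $f\approx g$ if $f-g=O(\eta^b)$, uniformly in $s$, for some $b>0$.

*Step 1: approximate symmetry.* Let $x^\circ$ and $L^\circ$ be the state and Laplacian of the network without $\star$, and put $u^\circ=-L^\circ x^\circ$. The omitted edges have weights $O(\eta^K)$, so
$$\sigma(u^\circ,(x^\circ)')\le r+O(\eta^K).\tag{10}$$
The map $i\mapsto i^*$ is an automorphism of this smaller network. The curve $\tilde x_i=-x_{i^*}$ therefore has the same slack for its force $-L^\circ\tilde x$. It also has the same initial value. Lemma 9 with $Q=L^\circ$ gives
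$$(x^\circ-\tilde x)^TL^\circ(x^\circ-\tilde x)=O(\eta^K).$$
The smaller network is connected, and each of its weights is at least a constant times $\eta^{K-1}I$. With $c=(x_{0^+}+x_{0^-})/2$, we obtain $x_i+x_{i^*}\approx2c$ for all $i\ne\star$.

*Step 2: tracking of the ideal motion.* For $i\ne\star$, put $z_i=(x_i-x_{i^*})/2$. These curves are admissible, and $x_i\approx c+z_i$. Let $i$ belong to pair $k<K$. Its edges to later agents and spare agents have weights $O(\eta^{k+1})$. Since $F_i$ is invariant under translations,
$$\eta^{-k}u_i\approx F_i(x)\approx F_i(z).$$
Also $F_{i^*}(z)=-F_i(z)$, so
$$\sigma(F_i(z),z_i')=\tfrac12\sigma(F_i(z),x_i')+\tfrac12\sigma(F_{i^*}(z),x_{i^*}').$$
By (9), the integral of this slack over $[1,S]$ is $\approx0$.

Apply Lemma 9 to $z_i$ and $y_i$, with forces $F_i(z)$ and $F_i(y)$. For $k=0$, take $Q=2I$ and $w=0$. For $k\ge1$, take $Q=X_k+Y_k$ and $w=X_k(z_{i_1}-y_{i_1})+Y_k(z_{i_2}-y_{i_2})$. Induction on $k$ gives $z_i\approx y_i$. This also holds for spare agents, so
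$$x_i\approx c+y_i\quad\text{on }[1,S],\qquad i\ne\star.\tag{11}$$

*Step 3: the center does not move in coordinate $\alpha$.* By (11), the pair preceding the final stage has $\alpha$th coordinates $\approx c_\alpha\pm p_T$, and both are 1-Lipschitz. On each of $[1,T/2]$ and $[T/2,T]$, the function $p_T$ is affine with slope $\pm1$. Hence all increments of $c_\alpha$ on these intervals are $\approx0$. Since $c(1)=0$, we get $c_\alpha\approx0$ on $[1,T]$.

*Step 4: the last agent.* The curve $\zeta=y_\star+c-c_\alpha e_\alpha$ is admissible and starts at $x_\star(1)$. Since $F_\star(y)$ is parallel to $e_\alpha$, we have $\sigma(F_\star(y),\zeta')=0$. Since $F_\star(x)=\eta^{-K}u_\star$, (9) gives $\int_1^S\sigma(F_\star(x),x_\star')\le\eta$. By (11), Step 3 and $X_K+Y_K=2I$,
$$F_\star(x)-F_\star(y)\approx-2(x_\star-\zeta)\quad\text{on }[1,T].$$
Lemma 9 gives $x_\star\approx\zeta$ there. In terms of the gap $g=x_\star-c$,
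$$g(T)\approx he_\alpha,\qquad c_\alpha(T)\approx0.\tag{12}$$

*Step 5: the last agent and the others meet halfway.* By (11), on $[T,S]$ all agents other than $\star$ are within $\omega=\eta^b$ of $c$ in the maximum norm, for some $b>0$ and all small $\eta$. Thus $V^\circ=(x^\circ)^TL^\circ x^\circ$ satisfies $V^\circ\le\omega\|u^\circ\|_1$. By (10),
$$\tfrac12(V^\circ)'\le-\|u^\circ\|_1+r+O(\eta^K)\le-V^\circ/\omega+r+O(\eta^K).$$
At $s_1=T+\sqrt\omega$, Gronwall's inequality yields
$$V^\circ(s_1)\le O(e^{-2/\sqrt\omega})+2\eta^{K+1}+O(\omega\eta^K)=o(\eta^K).$$

On $[T,S]$ we have
$$V=V^\circ+\eta^K\big(2\|g\|_2^2+o(1)\big),\qquad u_\star=\eta^K\big(-2g+o(1)\big).\tag{13}$$
In particular, $V(s_1)=\eta^K(2h^2+o(1))$. Since $\sum_iu_i=0$, we have $\|u\|_1\ge2\|u_\star\|_1$. Admissibility and (12) give $g_\alpha(s)\ge h-2(s-T)-o(1)$. Integrating $V'=-2\|u\|_1+2r$ from $s_1$ to $S$ now yields
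$$\eta^{-K}V(S)\le2h^2-8\int_T^S\big(h-2(s-T)\big)\,ds+o(1)=o(1).$$
By (13), $g(S)=o(1)$. Admissibility and (12) also give $x_{\star,\alpha}(S)\ge h/2-o(1)$ and $c_\alpha(S)\le h/2+o(1)$. So at time $S$ all agents are within $o(1)$ of $c(S)$, and $c_\alpha(S)=h/2+o(1)$.

*Step 6: the remaining drift.* Let $\Lambda_0=(200/a)^{(n-1)d}$, and choose $R>0$ with $R(1+16N\Lambda_0/a)\le1/2$. This choice does not depend on $\eta$. Fix $\eta$ so small that, at time $S$, all agents are within $R$ of $c(S)$ and $|c_\alpha(S)-h/2|\le1/2$.

Apply Theorem 5 from this time. Since $W\le W_0$, we have $\tilde R\le2R$ for all small $\Delta$. Thus $\|x^\infty-c(S)\|_\infty\le1/2$, which proves the lemma. ∎

**Theorem 11.** For every $\kappa_0>1$ there are $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$, $d\ge2$ and $\kappa\ge\kappa_0$. Fix protocol (1), or protocol (2) with any trigger parameters. Then there are a connected $\kappa$-conditioned network with positive definite weights and an initial state with $\|x(0)\|_\infty\le1$ whose drift is at least
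$$\exp\big(c_0n\min\{d,\log\kappa\}\big)$$
for all sufficiently small $\Delta$.

*Proof.* Take $J$ and $\mu$ from Lemma 7 for $\kappa_0$, and begin with the single pair of output $2$.

If $\kappa<36^2$, append $k=\lfloor(n-1)/(2J)\rfloor$ polygon stages. Lemma 10 gives drift at least $(\mu-1)\mu^{k-1}-2$. This suffices for large $n$, because $\min\{d,\log\kappa\}\le2\log36$.

If $\kappa\ge36^2$, put
$$m=\min\{d-1,\lfloor\log_{36}\kappa\rfloor-1\}\ge\tfrac13\min\{d,\log_{36}\kappa\}.$$
Append $k=\lfloor(n-1)/2\rfloor-J$ chain stages and then one polygon stage. Lemma 10 gives drift at least
$$(\mu-1)(3/2)^{mk}-2.\tag{14}$$
This has the required order once $n$ is large in terms of $\kappa_0$. ∎

*Remark 12.* By (3) and Theorem 5, both bounds of Theorem 4 also hold for the worst-case value of $\Delta T_{\rm sf}$ under (1). By Remark 3, exponential drift under (1) in fixed dimension requires an exponentially ill-conditioned Laplacian. Theorem 11 shows that this ill-conditioning can come from the edge strengths alone, with every individual weight nearly scalar.

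## V. Leader-follower Matrix-weighted Networks

Suppose that some agents are also joined to a constant input $w_0$ by weights $B_i\ge0$, with $\sum_iB_i>0$. The continuous-time protocol becomes
$$\dot x=\mathrm{sat}_\Delta\big(-L_B(x-\mathbf 1_n\otimes w_0)\big),\qquad L_B=L+\mathrm{blkdiag}(B_i).\tag{15}$$
All agents converge to $w_0$ [7, Lemma 14], so the relevant quantity is the overshoot. Let $\Gamma_{\rm LF}(n,d,\kappa)$ be the supremum of $\|x(t)-\mathbf 1_n\otimes w_0\|_\infty$ over all times, saturation levels, initial errors of maximum norm at most one, and $\kappa$-conditioned networks. Here $\kappa$ also bounds the condition number of each nonzero $B_i$.

**Theorem 13.** Both parts of Theorem 4 hold with $\Gamma_{\rm LF}$ in place of $\Gamma$.

*Proof.* Translate so that $w_0=0$. For the upper bound, repeat the proof of Theorem 5 with $L_B$ in place of $L$. In Step 2 take $m=nd$. In Step 3 take $m=n$, add $\mathrm{diag}(\lambda_{\min}(B_i))$ to $L_s$, and use that $n+1$ vectors in $\mathbb R^n$ are dependent. This gives $\Delta T_{\rm sf}\le8N\Lambda$, with exponent $n$ instead of $n-1$ in $\Lambda$. Until $T_{\rm sf}$ we have $\|x\|_\infty\le1+\Delta T_{\rm sf}$. Afterwards the system is linear and $\|x\|_2$ is nonincreasing. Hence $\Gamma_{\rm LF}\le\sqrt N(1+8N\Lambda)$.

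For the lower bound, take a cascade with output $T$ and $2K+2\le n$. Build the network as in Lemma 10, but keep $K^-$, and join both $0^\pm$ to the input with weight $I$. Estimate (9) holds on $[1,T]$ for the same reason as before. Uniqueness of solutions of (15) gives $x_{i^*}=-x_i$, so $c=0$.

The input of $0^+$ is now $-3x_{0^+}+O(\eta)$, and $y_{0^+}$ has zero slack for the force $-3y_{0^+}$. Step 2 of Lemma 10 therefore applies to all pairs $k\le K$, with $Q=3I$ for $k=0$. It gives $x\approx y$, so $\Gamma_{\rm LF}\ge T/2$. The cascades from the proof of Theorem 11, with $n-1$ in place of $n$, complete the proof. ∎

## VI. Examples

The following values are computed from the formulas above, not from simulation.

### A. Well-conditioned Weights

Let $\kappa=1+\sqrt2$, so that $\varepsilon=\tan(\pi/8)$. Lemma 7 applies with octagons, $l_0=24$ and $J=98$, and it gives $\mu>1.039$. Each further 196 agents multiply the displacement $h/2$ in Lemma 10 by $\mu$.

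### B. A Planar Network with 101 Agents

Let $d=2$ and $\kappa=36^2$. A chain stage with $m=1$ uses the matrices
$$\frac12\begin{bmatrix}252&\pm3\\\pm3&1\end{bmatrix},$$
with the two coordinates exchanging roles from one stage to the next. For the final stage, hexagons give $l_0=2$, $J=8$ and $\mu=8-4\sqrt3$. With $n=101$, (14) equals $(7-4\sqrt3)(3/2)^{42}-2>1.7\times10^6$. Thus, for sufficiently small $\eta$ and then $\Delta$, 101 agents that start in $[-1,1]^2$ agree on a point more than a million units away.

## VII. Conclusion

Without saturation, an undirected matrix-weighted network preserves the average. With saturation and scalar weights, the continuous-time protocol stays within the initial range. When saturation and matrix weights are combined, the worst-case drift of this protocol is $e^{\Theta(n)}$ for every fixed $d\ge2$ and $\kappa>1$. For $\kappa\ge d$ and large $n$, the exponent is $\Theta(n\min\{d,\log\kappa\})$. Dynamic event triggering does not remove the effect.

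Two quantitative questions remain open. The first is whether $\log(\kappa d)$ in the upper bound can be improved when $d$ is much larger than $\kappa$. The second is how the exponential rate behaves as $\kappa$ decreases to one.

## References

[1] M. H. Trinh, C. V. Nguyen, Y.-H. Lim, and H.-S. Ahn, "Matrix-weighted consensus and its applications," *Automatica*, vol. 89, 2018.

[2] L. Pan, H. Shao, M. Mesbahi, Y. Xi, and D. Li, "Bipartite consensus on matrix-valued weighted networks," *IEEE Trans. Circuits Syst. II*, vol. 66, 2019.

[3] Y. Li, J. Xiang, and W. Wei, "Consensus problems for linear time-invariant multi-agent systems with saturation constraints," *IET Control Theory Appl.*, vol. 5, 2011.

[4] X. Yi, T. Yang, J. Wu, and K. H. Johansson, "Distributed event-triggered control for global consensus of multi-agent systems with input saturation," *Automatica*, vol. 100, 2019.

[5] S. S. Kia, J. Cortés, and S. Martínez, "Saturation-tolerant average consensus with controllable rates of convergence," *SIAM Conf. Control and Its Applications*, 2013.

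[6] Y. Xu, E. Morella Violeta, and H. García de Marina, "Shifted interaction functions: A unified framework for imperfect actuation and sensing in consensus networks," arXiv:2611.10582, 2026.

[7] L. Pan, H. Shao, Y. Li, D. Li, and Y. Xi, "Event-triggered consensus of matrix-weighted networks subject to actuator saturation," arXiv:2110.13356, 2021.

[8] X. Yi, K. Liu, D. V. Dimarogonas, and K. H. Johansson, "Dynamic event-triggered and self-triggered control for multi-agent systems," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[9] C. Gupta, S. Balakrishnan, and A. Ramdas, "Path length bounds for gradient descent and flow," *J. Mach. Learn. Res.*, vol. 22, 2021.

[10] J. Cortés, "Finite-time convergent gradient flows with applications to network consensus," *Automatica*, vol. 42, 2006.

[11] L. Balles, F. Pedregosa, and N. Le Roux, "The geometry of sign gradient descent," arXiv:2002.08056, 2020.

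[12] P. Richtárik and X. Qian, "Broximal gradient descent in general norms: Convergence without Fejér monotonicity," arXiv:2611.24645, 2026.

[13] E. De Giorgi, "Un esempio di estremali discontinue per un problema variazionale di tipo ellittico," *Boll. Un. Mat. Ital.*, ser. 4, vol. 1, 1968.

[14] J. H. Wilkinson, "Error analysis of direct methods of matrix inversion," *J. ACM*, vol. 8, 1961.

[15] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.
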